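# Stochastic Perron for Stochastic Target Problems without Lipschitz Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-solution property in stochastic target problems is usually proved by assuming that the controls which cancel the noise admit locally Lipschitz selections. We remove this assumption in the jump diffusion setup of Bayraktar and Li (Journal of Optimization Theory and Applications, 2016), where the control set may be unbounded. If stochastic super-solutions are tested only from points strictly above their graphs, their infimum is a viscosity sub-solution for an operator that needs only locally bounded selections. An example shows that boundedness cannot be dropped. For bounded controls, uniformly order-preserving jumps and lower semi-continuous terminal data, we also replace the comparison principle by continuity: a continuous value function is the least continuous viscosity super-solution. No convexity is assumed.

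**Keywords.** Stochastic target problems · Stochastic Perron's method · Jump diffusions · Viscosity solutions · Viability

## 1 Introduction

In a stochastic target problem, one looks for the least initial value from which a controlled process can be steered into a given set with probability one. Soner and Touzi [1, 2] derived its Hamilton-Jacobi-Bellman (HJB) equation from a geometric dynamic programming principle. Jumps and unbounded controls were added in [3, 4, 5]. Bayraktar and Li [6] treated the most general of these setups by the stochastic Perron method of Bayraktar and Sîrbu [7].

Two hypotheses in [6] are difficult to check. The first, [6, Assumption 2.4], requires locally Lipschitz selections of the set of controls that cancel the noise. It serves to construct a feedback control in the proof of the sub-solution property. Conditions of this type appear in [3, 4, 5, 8], and recent applications still have to verify them [9]. The second hypothesis is a comparison principle, which can fail even when the coefficients are constant. Our goal is to remove the first hypothesis and, for a large class of problems, the second.

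We work with Lipschitz coefficients and finitely many jumps, and we assume that a stochastic super-solution exists and that the value function has a polynomial lower bound. We obtain the following results.

1. The upper Perron envelope is a viscosity sub-solution, in the interior and at the terminal time, with no selection assumption. The control set may be unbounded. Our operator dominates that of [6] under the selection assumption of [6], and also for every bounded control set. It involves only locally bounded families of controls. Example 6.2 shows that the theorem is false without this restriction.
2. Suppose that the controls are bounded and the jumps uniformly preserve order. Then the stochastic super-solutions are exactly the continuous viscosity super-solutions of polynomial growth that dominate the terminal data. If those data are lower semi-continuous, a continuous value function is the least continuous viscosity super-solution. The last statement extends to unbounded controls under a coercivity condition, when the value function is also Lipschitz in space.
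3. Suppose that the controls are bounded, the noise coefficients do not depend on time or state, and the drifts are bounded and Lipschitz. If the terminal data are bounded and uniformly continuous and the value function is bounded above, then the value function is continuous. The characterization then needs no regularity hypothesis on it.

We depart from the formulation of [6] in two places. First, a stochastic super-solution has to protect only initial points strictly above its graph. The resulting envelope lies between the value function and the envelope of [6], and our sub-solution theorems concern this smaller envelope. Second, our terminal condition is stated for the trace of the envelope at $T$. Example 6.4 shows that the version for the left limit, stated in [6, Theorem 4.1], can fail. The super-solution property never required selections and is known in essence [3, 5, 6]. We include a short proof of the form we need.

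The main tool is a viability result for strict epigraphs. Viability of closed sets is characterized in [11, 13], and with jumps in [14]. The closest statement to our second result is that of Bardi and Cesaroni [12], who show that sublevel sets of viscosity super-solutions are viable. They use weak controls and a convexity assumption, and have no jumps. The level-set approach of [15] assumes that an optimal control exists. Bouchard and Nutz [10] obtain strong controls by smoothing super-solutions, under invertibility, concavity and comparison assumptions.

In contrast to the feedback construction of [6], we do not cancel the noise exactly. We allow an error proportional to the distance from the graph, and use the reciprocal of that distance as a Lyapunov function. Such functions are familiar from non-explosion tests and from control barrier functions [16]. For the passage from non-smooth Lyapunov functions to controls, compare [17]. We make this passage by a second application of the method of [7], restricted to controls that cannot jump across the graph.

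Section 2 contains the setup. Sections 3 and 4 treat the interior and the terminal time. Section 5 carries out the verification, with and without comparison, and Section 6 gives examples. Two proofs are placed in the appendices. The main results are Theorems 3.1, 4.1, 5.2 and 5.3.

## 2 The Setup

Let $\mathbb D=[0,T]\times\mathbb R^d$ and $\mathbb D_i=[0,T[\,\times\mathbb R^d$, with their relative topologies. We abbreviate upper and lower semi-continuous by USC and LSC.

Let $W$ be a finite-dimensional Brownian motion. Let $\lambda$ be an independent Poisson random measure with marks in a Borel subset $E$ of a Euclidean space. Its intensity is $ds\,m(de)$, where $0\le m(E)<\infty$. The $I$ point processes of [6] are covered by taking marks in $E\times\{1,\dots,I\}$. We write $\mathbb F^t=(\mathcal F^t_s)$ for the completed filtration generated by the increments after $t$, and $\mathcal T_t$ for its stopping times with values in $[t,T]$.

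The control set is a Borel set $U\subset\mathbb R^q\times \mathbb L^2(m;\mathbb R^n)$. Its elements are written $a=(a_1,a_2)$, and $\|a\|=|a_1|+\|a_2\|_{\mathbb L^2}$. The state $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ starts from $z=(x,y)$ at time $t$ and follows

$$
\begin{aligned}
dX&=\mu_X(s,X,\nu)\,ds+\sigma_X(s,X,\nu)\,dW+\int_E\beta(s,X(s-),\nu,e)\,\lambda(ds,de),\\
dY&=\mu_Y(s,Z,\nu)\,ds+\sigma_Y^\top(s,Z,\nu)\,dW+\int_E b(s,Z(s-),\nu,e)\,\lambda(ds,de).
\end{aligned}
$$

Denote the coefficients of $Z$ by $\mu$, $\sigma$ and $j=(\beta,b)$. Here $j(t,z,a,e)$ is short for $j(t,z,a_1,a_2(e),e)$.

**Assumption 2.1.** The coefficients are Borel, and there is $L>0$ with the following properties.

1. $\mu$ and $\sigma$ are $L$-Lipschitz in $z$. They are Lipschitz in $t$, uniformly for $(z,a)$ in bounded sets. The function $j$ is $L$-Lipschitz in $(t,z)$.
2. $|\mu|+|\sigma|\le L(1+|z|+\|a\|)$ and $|j|\le L(1+|z|+|a_1|+|a_2(e)|)$.

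This follows from [6, Assumption 2.2], with "locally Lipschitz" read as Lipschitz on bounded sets. It is in force throughout.

As in [6], the admissible set $\mathcal U^t$ consists of the $U$-valued $\mathbb F^t$-predictable processes $\nu$ for which $\mathbb E\int_t^T\|\nu\|^2ds<\infty$ and $b(s,0,\nu(s),e)$ is essentially bounded in $(\omega,s,e)$. Let $g$ be Borel with polynomial growth, and let $g^*$ and $g_*$ be its USC and LSC envelopes. The value function is

$$
u(t,x):=\inf\{y:\ Y^\nu_{t,x,y}(T)\ge g(X^\nu_{t,x}(T))\text{ a.s. for some }\nu\in\mathcal U^t\}.
$$

We denote by $u_*$ the LSC envelope of $u|_{\mathbb D_i}$, extended to $t=T$ by its lower limit.

For $R>0$, put

$$
U^R:=\{a\in U:\ \|a\|\le R,\ |j(0,0,a,e)|\le R\text{ for }m\text{-a.e. }e\}.
$$

We consider only those $R$ for which $U^R\ne\emptyset$. We say that the controls are *bounded* if $U=U^R$ for some $R$. Every predictable $U^R$-valued process is admissible. Uniformly in $a\in U^R$, the coefficients have linear growth and are Lipschitz on compact sets. For $j$, this holds outside a null set of marks that depends only on $a$.

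### 2.1 The Hamilton-Jacobi-Bellman Equation

For $\Theta=(t,x,y,p,A)$ and $\psi\in C(\mathbb D)$, define

$$
\begin{aligned}
F^a(\Theta)&:=\mu_Y(t,x,y,a)-\mu_X^\top(t,x,a)p-\tfrac12\mathrm{Tr}[\sigma_X\sigma_X^\top(t,x,a)A],\\
N^a(t,x,y,p)&:=\sigma_Y(t,x,y,a)-\sigma_X^\top(t,x,a)p,\\
\Delta^a(t,x,y,\psi)&:=\operatorname*{ess\,inf}_{e}\,\{b(t,x,y,a,e)-\psi(t,x+\beta(t,x,a,e))+\psi(t,x)\},\\
\mathcal N_{\varepsilon,\eta}(\Theta,\psi)&:=\{a\in U:\ |N^a|\le\varepsilon,\ \Delta^a\ge\eta\},\\
H_{\varepsilon,\eta}(\Theta,\psi)&:=\sup\{F^a(\Theta):\ a\in\mathcal N_{\varepsilon,\eta}(\Theta,\psi)\}.
\end{aligned}
$$

We set $\sup\emptyset=-\infty$, and $\Delta^a=+\infty$ if $m=0$. The space $C(\mathbb D)$ carries the topology of uniform convergence on compact sets.

The operators $H_*$ and $H^*$ of [6] are the lower and upper limits of $H_{\varepsilon,\eta}(\Theta',\psi)$ as $(\varepsilon,\eta,\Theta',\psi)\to(0,0,\Theta,\varphi)$. As in the proofs there, $\varepsilon\ge0$ and $\eta>0$ in $H_*$, while $\eta$ has either sign in $H^*$. The terminal condition in [6] uses

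$$
\delta:=\operatorname{dist}(0,\mathbf N^c)-\operatorname{dist}(0,\mathbf N),\qquad \mathbf N:=\{(N^a,s):\ a\in U,\ s\le\Delta^a\},
$$

and its envelopes $\delta_*$, $\delta^*$ in $(\Theta,\psi)$.

We use the operators

$$
\begin{aligned}
H^R(\Theta,\psi)&:=\lim_{\varepsilon\downarrow0}\ \sup\{F^a(\Theta):\ a\in U^R\cap\mathcal N_{\varepsilon,-\varepsilon}(\Theta,\psi)\},\\
\underline H(\Theta,\varphi)&:=\sup_R\ \liminf_{(\Theta',\psi)\to(\Theta,\varphi)}H^R(\Theta',\psi),\\
\overline H(\Theta,\varphi)&:=\limsup_{\varepsilon\downarrow0,\ (\Theta',\psi)\to(\Theta,\varphi)}\ \sup\{F^a-\varepsilon^{-1}|N^a|^2:\ a\in U,\ \Delta^a\ge-\varepsilon\}.
\end{aligned}
$$

In the last line, $F^a$, $N^a$ and $\Delta^a$ are evaluated at $(\Theta',\psi)$.

For any of these operators, $H\varphi(t,x)$ means $H(t,x,\varphi(t,x),D\varphi(t,x),D^2\varphi(t,x),\varphi)$. For a function of $x$ alone, we take $t=T$. Viscosity solutions in $\mathbb D_i$ are defined by test functions in $C^{1,2}(\mathbb D)$ and global extrema over $\mathbb D_i$. For locally bounded functions, a cut-off in time shows that an extremum which is local in time and global in space suffices.

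To compare our results with [6], we recall its Assumption 2.4. We do not assume it.

**(S)** The coefficients $\mu,\sigma$ are continuous. Whenever $\eta>0$ and $\mathcal N_{0,\eta}(\cdot,\psi)$ is non-empty near a point $(t,x,y,p)$, each of its elements at that point can be approximated by values of locally Lipschitz selections defined near the point.

We understand in (S) that $b$ is locally bounded along these selections, uniformly in $e$. This is needed in [6] for the resulting feedback to be admissible.

**Lemma 2.1.**

(a) *Let $R,\eta>0$ and $c\in\mathbb R$. Suppose that each $\Theta'$ near $\Theta$ admits some $a\in U^R\cap\mathcal N_{0,\eta}(\Theta',\varphi)$ with $F^a(\Theta')\ge c$. Then $\underline H(\Theta,\varphi)\ge c$.*

(b) *If the controls are bounded, or if (S) holds, then $\underline H\ge H_*$, and $\underline H>-\infty$ wherever $\delta_*>0$.*

(c) *We have $\overline H\ge H^*$, with equality wherever $\overline H<\infty$. Each $H^R$ is USC. If $U=U^R$, then $\overline H=H^*=H^R$.*

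*Proof.* For $a\in U^R$, the maps $F^a$, $N^a$ and $\Delta^a$ are equicontinuous in $(\Theta,\psi)$, and the $F^a$ are locally uniformly bounded. This gives (a) and the last two claims of (c). If $\delta_*>0$, then for some $\eta>0$ the sets $\mathcal N_{0,\eta}$ are non-empty near $(\Theta,\varphi)$. Since $H^R\ge H_{0,\eta}$ when $U=U^R$, we also get (b) for bounded controls.

Now assume (S), and let $c<H_*(\Theta,\varphi)$. For some $\eta>0$, we have $H_{0,\eta}>c$ in a neighborhood of $(\Theta,\varphi)$. Choose $\psi\ge\varphi$ in this neighborhood, equal to $\varphi$ on a large compact set and tending to $+\infty$ as $|x|\to\infty$. By (S), the map $\mathcal N_{0,\eta}(\cdot,\psi)$ has a bounded selection near $\Theta$ along which $F>c$ and $b$ is bounded. The inequality $\psi(t,x+\beta)\le\psi(t,x)+b$ then bounds $\beta$. Thus the selection takes values in $U^R\cap\mathcal N_{0,\eta}(\cdot,\varphi)$ for some $R$, and (a) applies. If $\delta_*>0$, the same construction works for some finite $c$.

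The inequality $\overline H\ge H^*$ holds because $\varepsilon^{-1}|N^a|^2\le\varepsilon$ on $\mathcal N_{\varepsilon,-\varepsilon}$. Finally, let $c<\overline H<\infty$. There are $\varepsilon_0$ and $C$ such that $F^a-\varepsilon_0^{-1}|N^a|^2\le C$ near $(\Theta,\varphi)$ whenever $\Delta^a\ge-\varepsilon_0$. Along any sequence in the definition of $\overline H$ with $F^a-\varepsilon^{-1}|N^a|^2\ge c$, we therefore have $N^a\to0$. Hence $H^*\ge c$. ∎

### 2.2 Stochastic Super-Solutions

Fix an initial point $(t,z)$, a control $\nu\in\mathcal U^t$ and $\tau\in\mathcal T_t$. A *continuation* is a control $\tilde\nu\in\mathcal U^t$ used after $\tau$. The state is then driven by the admissible control $\nu\mathbf 1_{[t,\tau]}+\tilde\nu\mathbf 1_{]\tau,T]}$. Continuations can be pasted along finite $\mathcal F^t_\tau$-measurable partitions. If they take values in the same $U^R$, countable pasting also preserves admissibility.

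**Definition 2.1.** A continuous function $w:\mathbb D\to\mathbb R$ is a *stochastic super-solution* if the following hold.

1. The function $w$ has polynomial growth, and $w(T,\cdot)\ge g$.
2. Every $(t,z,\nu,\tau)$ admits a continuation for which $Y\ge w(\cdot,X)$ on $[\tau,T]$, a.s. on $\{Y(\tau)>w(\tau,X(\tau))\}$.

Let $\mathbb U^+$ be the set of these functions, and let $u^+:=\inf_{w\in\mathbb U^+}w$. In [6], the event in item 2 is defined by a weak inequality, so $\mathbb U^+$ contains the class used there.

**Assumption 2.2.** The set $\mathbb U^+$ is non-empty, and $u$ is bounded below by a polynomial.

This follows from [6, Assumption 2.3]. Taking $\tau=t$ in Definition 2.1 gives $u\le u^+$. The function $u^+$ is USC, so $u_*\le u^+$ on $\mathbb D$.

## 3 Viscosity Property in $\mathbb D_i$

We begin with the viability result that replaces (S).

**Proposition 3.1.** *Let $w:\mathbb D\to\mathbb R$ be LSC on $\mathbb D$ and continuous on $\mathbb D_i$. Let $G\subset\mathbb D_i\times\mathbb R$ be relatively open, and let $R>0$ and $K\ge1$. Assume the following. If $(t,x,y)\in G$, $\gamma:=y-w(t,x)>0$, and $\varphi$ is a $C^2$ function such that $w-\varphi$ has a local minimum at $(t,x)$, then some $a\in U^R$ satisfies*

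$$
\begin{gathered}
F^a(t,x,y,D\varphi,D^2\varphi)-\partial_t\varphi\ge-K\gamma,\qquad |N^a(t,x,y,D\varphi)|\le K\gamma,\\
\gamma+\Delta^a(t,x,y,w)\ge\gamma/K.
\end{gathered}\tag{3.1}
$$

*Then every $(t,z,\nu,\tau)$ admits a $U^R$-valued continuation for which*

$$
Y\ge w(\cdot,X)\ \text{ on }[\tau,\theta],\quad\text{a.s. on }\{Y(\tau)>w(\tau,X(\tau))\},
$$

*where $\theta:=\inf\{s\ge\tau:(s,Z(s))\notin G\}$.*

*Proof.* The proof is given in Appendix B. ∎

**Lemma 3.1.** *Under Assumption 2.2, there is a sequence in $\mathbb U^+$ that decreases to $u^+$.*

*Proof.* Let $w_1,w_2\in\mathbb U^+$. Using the continuation of whichever function is smaller at $(\tau,X(\tau))$, we see that $w_1\wedge w_2\in\mathbb U^+$. The strict epigraph of $u^+$ is the union of the open strict epigraphs of the elements of $\mathbb U^+$. By Lindelöf's theorem, countably many of them suffice. Take successive minima. ∎

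The next lemma is used both in the interior and at the terminal time.

**Lemma 3.2.** *Let Assumption 2.2 hold. Let $B\subset\mathbb D$ be bounded and relatively open, $\phi\in C^{1,2}(\mathbb D)$, and $r,R>0$. Let $Q\subset\mathbb D$ be a compact set containing $\overline B$ and the points $(t,x+\beta(t,x,a,e))$ for $(t,x)\in\overline B$, $a\in U^R$ and a.e. $e$. Suppose that:*

(a) *$-\partial_t\phi+H^R(t,x,y,D\phi,D^2\phi,\phi)>0$ whenever $(t,x)\in B$ and $|y-\phi(t,x)|<r$;*

(b) *$u^+<\phi+r$ on $\overline B$, and $u^+<\phi$ on $Q\setminus B$;*

(c) *$g^*(x)<\phi(T,x)$ whenever $(T,x)\in\overline B$.*

*Then $u^+<\phi$ on $B$.*

*Proof.* By Lemma 3.1 and compactness, there are $w\in\mathbb U^+$ and $\kappa\in\,]0,r[$ such that

$$
w<\phi+r\ \text{ on }\overline B,\qquad w<\phi-\kappa\ \text{ on }Q\setminus B,\qquad g(x)<\phi(T,x)-\kappa\ \text{ if }(T,x)\in\overline B.\tag{3.2}
$$

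Define $w^\kappa:=w\wedge(\phi-\kappa)$ on $B$, and $w^\kappa:=w$ elsewhere. This function is continuous and satisfies item 1 of Definition 2.1. It remains to prove item 2, since then $u^+\le w^\kappa<\phi$ on $B$.

Proposition 3.1 applies to $\phi-\kappa$ with $K=2$ and

$$
G:=\{(t,x,y):\ (t,x)\in B,\ t<T,\ |y-\phi(t,x)|<r\}.
$$

Indeed, at a local minimum of $\phi-\varphi$ we have $D\varphi=D\phi$, $D^2\varphi\le D^2\phi$ and $\partial_t\varphi\le\partial_t\phi$. Thus (a), with $\varepsilon=\gamma/2$ in the definition of $H^R$, gives (3.1).

Fix $(t,z,\nu,\tau)$. Nothing has to be proved on $\{\tau=T\}$. On $\{Y(\tau)>w(\tau,X(\tau))\}$, use the continuation of $w$. On the remaining event

$$
\{\tau<T,\ w^\kappa(\tau,X(\tau))<Y(\tau)\le w(\tau,X(\tau))\},
$$

the state lies in $G$ and strictly above $\phi-\kappa$. There, use the continuation of Proposition 3.1 up to the exit time $\theta$. On $[\tau,\theta]$, the point $(s,X(s))$ stays in $Q$, so $Y\ge\phi-\kappa\ge w^\kappa$ along the path.

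Suppose that $\theta<T$. If $(\theta,X(\theta))\notin B$, then $Y(\theta)\ge\phi-\kappa>w$ at that point. Otherwise $Y(\theta)\ge\phi+r>w$. In both cases the continuation of $w$ from $\theta$ keeps $Y\ge w\ge w^\kappa$ until $T$. ∎

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *The function $u^+$ is a viscosity sub-solution of*

$$-\partial_t\varphi+\underline H\varphi\le0\quad\text{in }\mathbb D_i.$$

*In particular, it is a sub-solution of $-\partial_t\varphi+H_*\varphi\le0$ if the controls are bounded or if (S) holds.*

(ii) *The function $u_*$ and every element of $\mathbb U^+$ are viscosity super-solutions of*

$$-\partial_t\varphi+\overline H\varphi\ge0\quad\text{in }\mathbb D_i.$$

*Proof.* Part (ii) is proved in Appendix A. For (i), suppose that $\varphi$ touches $u^+$ from above at $(t_0,x_0)\in\mathbb D_i$ and that $\underline H\varphi>\partial_t\varphi$ there. Then there are $R$ and $c>\partial_t\varphi(t_0,x_0)$ such that $H^R>c$ near the corresponding pair $(\Theta,\varphi)$. Set

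$$\phi:=\varphi+\iota(|t-t_0|^2+|x-x_0|^4).$$

For small $\iota,r>0$ and a small ball $B$ around $(t_0,x_0)$, condition (a) of Lemma 3.2 holds. We can take $Q\subset\mathbb D_i$. Then (b) holds and (c) is void. The lemma gives $u^+(t_0,x_0)<\varphi(t_0,x_0)$, a contradiction. The last assertion of (i) follows from Lemma 2.1(b). ∎

## 4 Boundary Conditions

We first record that the constraint in the equation holds on every time slice.

**Lemma 4.1.** *Let $v$ be an LSC super-solution of $-\partial_t\varphi+H^R\varphi\ge0$ in $\mathbb D_i$ with polynomial growth, extended to $t=T$ by its lower limit. Let $s_0\in[0,T]$. If $\phi\in C^2(\mathbb R^d)$ touches $v(s_0,\cdot)$ from below at $x_0$, then*

$$H^R(s_0,x_0,\phi(x_0),D\phi(x_0),D^2\phi(x_0),\phi)>-\infty.$$

*Proof.* The set $\{H^R>-\infty\}$ is closed, because $H^R$ is USC and its finite values are locally bounded below.

Put $\phi_\iota:=\phi-\iota|x-x_0|^{2k}$, where $2k\ge4$ exceeds the growth order of $v$. Choose $(s_n,x_n)\in\mathbb D_i$ tending to $(s_0,x_0)$ with $v(s_n,x_n)\to v(s_0,x_0)$. The function

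$$v(s,x)-\phi_\iota(x)+n\,\frac{(s-s_n)^2}{(T-s_n)^2}$$

attains its minimum over $\mathbb D$ at a point $(s_n',x_n')$, and the minimum is at most $o(1)$. Since $v-\phi_\iota$ is coercive and bounded below, the points $x_n'$ are bounded, $s_n'\to s_0$, and $s_n'<T$ for large $n$. Lower semi-continuity gives $x_n'\to x_0$ and $v(s_n',x_n')\to v(s_0,x_0)$.

The super-solution property gives $H^R>-\infty$ at these points. Let $n\to\infty$ and then $\iota\downarrow0$. ∎

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $\varphi\in C^2(\mathbb R^d)$ touches $u^+(T,\cdot)$ from above at $x_0$, then*

$$\varphi(x_0)\le g^*(x_0)\qquad\text{or}\qquad\underline H\varphi(x_0)=-\infty.$$

*In particular, $u^+(T,\cdot)$ is a sub-solution of $\min\{\varphi-g^*,\delta_*\varphi\}\le0$ if the controls are bounded or if (S) holds.*

(ii) *If $\varphi\in C^{1,2}(\mathbb D)$ and $\varphi\le u_*$ on $\mathbb D$, with equality at $(T,x_0)$, then $\varphi(T,x_0)\ge g_*(x_0)$ or $\overline H\varphi(T,x_0)=+\infty$.*

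(iii) *If the controls are bounded, then $u_*(T,\cdot)\ge g_*$, and $u_*(T,\cdot)$ is a super-solution of $\delta\varphi\ge0$.*

*Proof.* **Step 1 (Part (i)).** Suppose that both alternatives fail. Put $\varphi_\iota:=\varphi+\iota|x-x_0|^4$. There are $R,c,\iota,r,\rho>0$ such that

$$H^R(t,x,y,D\varphi_\iota,D^2\varphi_\iota,\varphi_\iota)\ge-c\qquad\text{and}\qquad\varphi_\iota(x)>g^*(x)$$

whenever $T-t\le\rho$, $|x-x_0|\le\rho$ and $|y-\varphi_\iota(x)|\le2r$. For $0<h<\rho\wedge T$, define

$$
B:=\,]T-h,T]\times B_\rho(x_0),\qquad Q:=[T-h,T]\times\overline{B_{\rho'}(x_0)},\qquad \phi:=\varphi_\iota+\frac rh(T-t).
$$

Here $\rho'>\rho$ is independent of $h$ and large enough for $Q$ to contain the jumps from $\overline B$.

Condition (c) of Lemma 3.2 holds. Adding a function of time does not change $\Delta^a$, so (a) holds once $r/h>c$. For small $h$, upper semi-continuity and compactness give $u^+<\varphi_\iota+r$ on $Q$, and $u^+<\varphi_\iota$ on the part of $Q$ where $|x-x_0|\ge\rho$. Since $\phi=\varphi_\iota+r$ at $t=T-h$, condition (b) follows. The lemma yields $u^+(T,x_0)<\varphi(x_0)$, a contradiction. The last assertion of (i) follows from Lemma 2.1(b).

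**Step 2 (Parts (ii) and (iii)).** Part (ii) is proved in Appendix A. For (iii), choose $(t_n,x_n,y_n)\to(T,x,u_*(T,x))$ with $t_n<T$, such that the target can be reached from each of these points. The coefficients have uniform linear growth, so the terminal states converge in probability to $(x,u_*(T,x))$. Hence $u_*(T,x)\ge g_*(x)$.

By Theorem 3.1(ii) and Lemma 2.1(c), Lemma 4.1 applies to $u_*$. Finally, $H^R>-\infty$ implies that $0$ lies in the closure of $\mathbf N$, so $\delta\ge0$. ∎

**Remark 4.1.** Suppose that the following half of the geometric dynamic programming principle is available, as in [1, 4, 5]: if $Y(\theta)>u(\theta,X(\theta))$ a.s. for some admissible control and stopping time, then $y\ge u(t,x)$. Then Theorems 3.1(i) and 4.1(i) also hold for the USC envelope $u^*$ of $u$ on $\mathbb D$.

Only Lemma 3.2 needs to be checked for $u^*$. Choose $\kappa$ as in (3.2), with $u^*$ in place of $w$. Start from $(t,x)\in B$ with $t<T$ and $\phi-\kappa<y<\phi$. The control of Proposition 3.1 gives $Y(\theta)>u(\theta,X(\theta))$. Hence $u\le\phi-\kappa$ on $B$, and the same bound holds for $u^*$.

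## 5 Verification

### 5.1 Verification by Comparison

All functions in the next statement have polynomial growth. Part (ii) is [6, Theorem 5.1] for bounded controls, with the selection assumption deleted.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *Call a USC function on $\mathbb D$ a sub-solution if it has the properties of $u^+$ involving $\underline H$ in Theorems 3.1(i) and 4.1(i). Call an LSC function a super-solution if it has the properties of $u_*$ in Theorems 3.1(ii) and 4.1(ii). Suppose that sub-solutions lie below super-solutions on $\mathbb D_i$. Then $u=u_*=u^+$ on $\mathbb D_i$. This is the only function on $\mathbb D_i$ that extends both to a sub-solution and to a super-solution.*

(ii) *Let the controls be bounded and $g$ continuous. Suppose that comparison holds for*

$$\min\{\varphi-g,\delta\varphi\}=0\ \text{ on }\mathbb R^d\qquad\text{and}\qquad-\partial_t\varphi+H\varphi=0\ \text{ in }\mathbb D_i,$$

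*in the second case for functions ordered at $T$. Here sub-solutions are defined by $\delta_*,H_*$ and super-solutions by $\delta^*,H^*$. Then the first equation has a unique continuous solution $\hat g$. On $\mathbb D_i$, the function $u$ equals the unique continuous solution of the second equation with terminal value $\hat g$.*

*Proof.* In (i), comparison gives $u^+\le u_*\le u\le u^+$ on $\mathbb D_i$. In (ii), Theorem 4.1 and the first comparison principle give $u^+(T,\cdot)=u_*(T,\cdot)=:\hat g$. Theorem 3.1, Lemma 2.1(c) and the second comparison principle then give $u^+=u_*$ on $\mathbb D$. In both cases uniqueness follows from comparison. ∎

### 5.2 Verification without Comparison

Comparison can fail in very simple problems. If $X$ is a Brownian motion and $Y$ is constant, then $H_*=\underline H=-\infty$, so every USC function is a sub-solution. We now characterize $u$ by minimality.

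**Assumption 5.1.** There is $c_0\in\,]0,1]$ such that, for all $y'\ge y$ and all other arguments,

$$y'+b(t,x,y',a,e)-y-b(t,x,y,a,e)\ge c_0(y'-y).$$

This holds whenever $b$ does not depend on $y$, and in particular when there are no jumps.

Let $\mathbb V^R$ be the set of LSC functions $w:\mathbb D\to\mathbb R$ that are continuous on $\mathbb D_i$, satisfy $w(T,\cdot)\ge g$, and are viscosity super-solutions of

$$-\partial_t\varphi+H^R\varphi\ge0\quad\text{in }\mathbb D_i.\tag{5.1}$$

When $U=U^R$, this is the super-solution inequality of [6], by Lemma 2.1(c).

**Theorem 5.2.** *Let Assumptions 2.1 and 5.1 hold.*

(i) *Every $w\in\mathbb V^R$ satisfies item 2 of Definition 2.1, and hence $w\ge u$. If $U=U^R$, then $\mathbb U^+$ consists exactly of the elements of $\mathbb V^R$ that are continuous on $\mathbb D$ and have polynomial growth.*

(ii) *Suppose also that Assumption 2.2 holds, that $g$ is LSC, and that one of the following conditions holds:*

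- (A) *$U=U^R$.*
- (B) *The function $u$ is $\ell$-Lipschitz in $x$ on $\mathbb D_i$, and there is $c>0$ such that $|N^a(t,x,y,p)|\ge c(1+\|a\|)$ whenever $a\in U\setminus U^R$ and $|p|\le\ell+1$.*

*If $u_*$ is continuous on $\mathbb D_i$, in particular if $u$ is, then*

$$u=u_*=\min_{w\in\mathbb V^R}w\quad\text{on }\mathbb D_i.$$

*Proof.* **Step 1 (Part (i)).** We verify (3.1) on $G=\mathbb D_i\times\mathbb R$. Let $\varphi$ touch $w$ locally from below at $(t,x)$. Let $\gamma>0$ and $\varepsilon:=c_0\gamma/4$.

The points reached from $(t,x)$ by a jump with control in $U^R$ lie in a compact subset of $\mathbb D_i$. Since $w$ is continuous on $\mathbb D_i$, a partition of unity lets us modify $\varphi$ away from $(t,x)$ so that $\varphi\le w$ on $\mathbb D$ and $\varphi\ge w-\varepsilon$ on that compact set. By (5.1), some $a\in U^R$ satisfies, at the level $y=w(t,x)$,

$$F^a-\partial_t\varphi\ge-\varepsilon,\qquad|N^a|\le\varepsilon,\qquad\Delta^a(t,x,y,w)\ge-2\varepsilon.$$

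At the level $y=w(t,x)+\gamma$, Assumptions 2.1 and 5.1 then give

$$F^a-\partial_t\varphi\ge-\varepsilon-L\gamma,\qquad|N^a|\le\varepsilon+L\gamma,\qquad\gamma+\Delta^a(t,x,y,w)\ge c_0\gamma-2\varepsilon.$$

This implies (3.1) with $K=\max\{L+1,2/c_0\}$. Proposition 3.1 proves the first claim. The converse inclusion for $U=U^R$ follows from Lemma 2.1(c) and the proof of Theorem 3.1(ii) for elements of $\mathbb U^+$.

**Step 2 (Part (ii)).** It suffices to prove that $u_*\in\mathbb V^R$. Part (i) then gives $u\le u_*$ and the minimality. Under (A), membership follows from Theorems 3.1(ii) and 4.1(iii).

Assume (B). Locally in $\Theta$, we have $F^a\le C(1+\|a\|)^2$. For $|p|\le\ell+1$, it follows that $F^a-\varepsilon^{-1}|N^a|^2\to-\infty$ as $\varepsilon\downarrow0$, uniformly in $a\notin U^R$. Thus $\overline H=H^R$ for $|p|\le\ell$. Since $u_*$ is $\ell$-Lipschitz in $x$, it satisfies (5.1).

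Suppose that $u_*(T,x_0)<g(x_0)$. Let $(t,x)$ minimize $u_*+k|x-x_0|^2+l(T-t)$ over $\mathbb D$. Then $2k|x-x_0|\le\ell$. For a large fixed $k$, we therefore have $u_*(t,x)\le u_*(T,x_0)<g(x)$ for all $l>0$. Theorem 4.1(ii) excludes $t=T$. If $t<T$, then (5.1) gives $l\le C_k$ with $C_k$ independent of $l$. This is false for large $l$. Hence $u_*(T,\cdot)\ge g$. ∎

In the following class of problems, continuity can be proved.

**Theorem 5.3.** *Let Assumption 2.1 hold and $U=U^R$. Suppose that:*

- *$\sigma$ and $j$ do not depend on $(t,z)$;*
- *$\mu$ is bounded and $L$-Lipschitz in $(t,z)$;*
- *$g$ is bounded and uniformly continuous, and $u$ is bounded above.*

*Then $u$ is continuous on $\mathbb D_i$, and $u=u^+=\min_{w\in\mathbb V^R}w$ there. Moreover, $u$ is the least bounded LSC super-solution $v$ of (5.1) on $\mathbb D_i$ that satisfies*

$$\liminf_{t\uparrow T}\ \inf_x\,(v(t,x)-g(x))\ge0.\tag{5.2}$$

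The upper bound on $u$ holds, for example, if some control has $\sigma_Y=0$ and $b\ge0$.

*Proof.* **Step 1 (Inf-convolution).** Let $v$ be a bounded LSC super-solution satisfying (5.2), extended to $T$ by its lower limit. Fix $\varepsilon>0$ and put $M:=5L$. Define

$$
\pi(t,h,\zeta):=e^{M(T-t)}(\varepsilon+k|\zeta|^2+l|h|),\qquad
w(t,x):=\min_{(s,x')\in\mathbb D}\{v(s,x')+\pi(t,s-t,x'-x)\}.
$$

Every minimizer satisfies $k|x'-x|^2\le2\|v\|_\infty$. The function $w$ is bounded and continuous, and $w\le v+\varepsilon e^{MT}$. By (5.2) and the uniform continuity of $g$, we have $w(T,\cdot)\ge g$ for all large $k$ and $l$. Fix such a $k\ge1/(4\varepsilon)$.

**Step 2 ($w$ satisfies (5.1) for large $l$).** Let $\varphi$ touch $w$ from below at $(t_0,x_0)\in\mathbb D_i$. Let $(t_0+h,x_0+\zeta)$ be a minimizer, and write $\pi_0:=\pi(t_0,h,\zeta)$. Keeping this minimizer fixed in the definition of $w$, we find

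$$p:=D\varphi(t_0,x_0)=-2ke^{M(T-t_0)}\zeta,\qquad|p|\le C_k,\qquad D^2\varphi(t_0,x_0)\le2ke^{MT}I,$$

where $C_k$ does not depend on $l$. If $h>0$, we also find $\partial_t\varphi(t_0,x_0)\le-l$. Note that the sets $\mathcal N_{\varepsilon',\eta}$ do not change when the base point and the test function are translated together.

Suppose that $h>0$. The function $\varphi(t_0,\cdot-\zeta)-\pi_0$ touches $v(t_0+h,\cdot)$ from below at $x_0+\zeta$. By Lemma 4.1, we have $H^R\varphi(t_0,x_0)>-\infty$. The bounds above give $F^a\ge-C_k'$ for all $a$, with $C_k'$ independent of $l$ and of the point. Thus (5.1) holds if $l\ge C_k'$.

Suppose that $h\le0$. For times near $t_0+h$, the function

$$\varphi'(s,x):=\varphi(s-h,x-\zeta)-\pi(s-h,h,\zeta)$$

lies below $v$, with equality at $(t_0+h,x_0+\zeta)$. Hence

$$-\partial_t\varphi(t_0,x_0)+H^R\varphi'(t_0+h,x_0+\zeta)\ge M\pi_0.$$

If $l\ge1+C_k$, the values of $F^a$ at the two contact points differ by at most

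$$L\big[(1+|p|)|h|+|\zeta|+|p||\zeta|+\pi_0\big]\le L[\pi_0+\pi_0+2\pi_0+\pi_0]=M\pi_0.$$

So (5.1) holds in this case too.

**Step 3 (Conclusion).** Assumption 5.1 holds with $c_0=1$. By Theorem 5.2(i), we have $w\in\mathbb U^+$, so

$$u\le u^+\le w\le v+\varepsilon e^{MT}.\tag{5.3}$$

All coefficients are bounded. Taking expectations in $Y(T)\ge g(X(T))$ gives $u(t,x)\ge g(x)-\omega(T-t)$ for a modulus $\omega$. Thus $u_*$ is bounded and satisfies (5.2). It satisfies (5.1) by Appendix A and Lemma 2.1(c).

We may therefore take $v=u_*\le u$ in (5.3). On $\mathbb D_i$, this shows that $u=u_*=u^+$ is a uniform limit of continuous functions. In particular $u_*\in\mathbb V^R$. The minimality statements follow from Theorem 5.2(i) and (5.3). ∎

## 6 Examples

In these examples the controls are finite-dimensional. The first three have $m=0$.

**Example 6.1 (No continuous selection).** Let $a=(\alpha,\zeta)\in U=\{-1,1\}\times[-1,1]$, and let

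$$dX=\alpha\,dW^1,\qquad dY=\zeta\,dW^1+\big(1\wedge(\alpha X)^-\big)\,dW^2.$$

For $x\ne0$, the equation $N^a=0$ forces $\alpha=\operatorname{sgn}x$. Thus (S) fails. Exact cancellation of the noise leads to Tanaka's equation, which has no strong solution from $0$.

Nevertheless, $H^R=-A/2$ for $|p|\le1$ when $U=U^R$. Let $g$ be bounded and $1$-Lipschitz. Theorem 5.2(i) gives $u(t,x)\le\mathbb E\,g(x+W^1_{T-t})$. Equality holds, because under every control $X$ is a Brownian motion and $Y$ is a martingale.

**Example 6.2 ($\underline H$ cannot be replaced by $H_*$).** Let $T=2$ and $g=0$, and let $X$ be constant. Take the closed control set

$$U=\{(1,0)\}\cup\big\{(\alpha,e^{|\alpha-1|^{-4}}):\ \alpha\in[0,2]\setminus\{1\}\big\},$$

and let $dY=(1-Y)(\alpha(s)-s)\,dW$. The choice $\alpha=t$ shows that $H_*=H^*=0$.

Since $Y$ is a martingale, $u\ge0$. Let $0<h<1/2$, and let $w(t)$ be continuous and non-increasing, with $w=1$ on $[0,1+h]$ and $w=0$ on $[1+2h,2]$. Then $w$ is a stochastic super-solution, also in the sense of [6]: use $\alpha=1$ until time $1+h$, and $\alpha(s)=s$ afterwards.

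We claim that $u(t,\cdot)=1$ for $t<1$. Otherwise, some admissible control keeps $Y\ge0$ from a level $y<1$. Put $M:=-\int_t^\cdot(\alpha(s)-s)\,dW$. Then

$$1-Y=(1-y)\exp(M-\tfrac12\langle M\rangle),$$

so $M-\frac12\langle M\rangle\le c:=-\log(1-y)$ at all times. Write $M=B_{\langle M\rangle}$ for a Brownian motion $B$ on an extension of the space. For small $r$ and $v:=r^3/8$, we obtain

$$\mathbb P(\langle M\rangle_2<v)\ge\mathbb P(B_v>c+v/2)\ge e^{-C/r^3}.$$

On $\{\langle M\rangle_2<v\}$, the inequality $|\alpha(s)-s|<r/2$ holds on at least half of $[1-2r,1-r]$. At those times $0<1-\alpha(s)<3r$. Hence

$$\mathbb E\int_t^2\|\nu\|^2ds\ge\frac r2\exp\big(2(3r)^{-4}-Cr^{-3}\big)\to\infty\quad\text{as }r\downarrow0.$$

This contradicts admissibility and proves the claim.

Consequently $u^+=\mathbf 1_{\{t\le1\}}$, for our class and for that of [6]. The function $\varphi=2-t$ touches $u^+$ from above at $t=1$, and $-\partial_t\varphi+H_*\varphi=1$. So one cannot simply delete (S) from [6, Theorem 3.1] when the controls are unbounded.

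**Example 6.3 (Continuity is needed in Theorem 5.2(i)).** Let $dX=\nu\,ds+X\,dW$, let $Y$ be constant, and let $g(x)=x^2\wedge1$. The sets $U=[-1,1]$ and $U=\{-1,1\}$ give the same operator $H^R$ for $R\ge1$.

Let $\mathcal E$ be the stochastic exponential of $W-W_t$. Then

$$|X(T)|\ge\mathcal E_T\Big(|x|-\int_t^T\mathcal E_s^{-1}ds\Big).$$

If $x\ne0$ and $t<T$, the right side exceeds $1$ with positive probability. For $U=[-1,1]$, we therefore have $u=\mathbf 1_{\{x\ne0\}}$ on $\mathbb D_i$. For $U=\{-1,1\}$, the process cannot remain at $0$, so $u=1$ on $\mathbb D_i$.

The first value function is thus an LSC super-solution for the second problem that does not dominate its value function. In particular, the equation and the terminal data do not determine $u$ in general.

**Example 6.4 (The trace at $T$ cannot be replaced by the left limit).** Let $X^1$ jump by $1$ at the times of a Poisson process. Let $dX^2=\alpha\,ds$ and $dY=\zeta^\top dW$, where $(\alpha,\zeta)\in\mathbb R\times\mathbb R^2$. Condition (S) holds, and $\delta\varphi(x)=\varphi(x)-\varphi(x+e_1)$.

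Take a continuous $\rho:\mathbb R\to[0,1]$ supported in $[-\frac14,\frac14]$ with $\rho(0)=1$. Put $f(s):=(s\vee0)\wedge1$ and

$$g(x):=\rho(x^1)f(x^2)+\rho(x^1-1)(1-f(x^2)),\qquad\bar g(x):=\sup_{n\in\mathbb N\cup\{0\}}g(x+ne_1).$$

Let $P_s$ move a real number a distance $s$ towards a fixed $c$, stopping at $c$. For every $l>0$, the function $\bar g(x^1,P_{l(T-t)}x^2)$ is a stochastic super-solution, also in the sense of [6]: take $\zeta=0$ and move $X^2$ towards $c$ at speed $l$. The choices $c=\frac12$ and $c=1$ show that, on $\mathbb D_i$, we have $u^+\le\frac12$ everywhere and $u^+\le0$ for $x^1\ge\frac14$.

Conversely, let $w\in\mathbb U^+$ and start above its graph. A jump can occur at any time, so the continuation satisfies $Y(s)\ge w(s,X(s)+e_1)$ for a.e. $(s,\omega)$. Letting $s\downarrow t$ and $y\downarrow w(t,x)$ gives $w(t,x)\ge w(t,x+e_1)$. By continuity this also holds at $T$. Hence $w(T,0,x^2)\ge\bar g(0,x^2)\ge\frac12$. Conditionally on the absence of jumps, $Y$ is a martingale. It follows that $u^+(t,0,x^2)=\frac12$ for $t<T$.

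Let $\varphi\ge0$ be a smooth function of $x^1$, equal to $\frac12$ for $x^1\le\frac12$ and vanishing at $x^1=1$. It touches $u^+(T-,\cdot)$, the upper limit of $u^+$ from $\mathbb D_i$, from above at the origin. There $\min\{\varphi-g,\delta_*\varphi\}=\frac12$. The argument applies to both classes of stochastic super-solutions. Thus the sub-solution assertion of [6, Theorem 4.1] fails in this example.

## 7 Conclusions

Lipschitz selections are not needed for the sub-solution property in stochastic target problems. Locally bounded families of controls that nearly cancel the noise are enough, and the boundedness cannot be dropped. For bounded controls and uniformly order-preserving jumps, the same argument identifies stochastic super-solutions with continuous viscosity super-solutions. This characterizes a continuous value function without comparison.

We leave two questions open. One is whether Theorem 3.1(i) holds for the class of [6], in which the state may start on the graph. The other is how far Theorem 5.2(ii) extends to unbounded controls without coercivity.

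## Appendix A

*Proof of Theorems 3.1(ii) and 4.1(ii).* For $u_*$, we use only Assumption 2.1 and the local boundedness of $u$. For elements of $\mathbb U^+$, we use only Assumption 2.1.

**Step 1 (Successful paths stay above $u_*$).** This is the elementary half of the geometric dynamic programming principle; see [1] and [10, Theorem 2.3], and see [19] for the conditioning.

Let $\nu\in\mathcal U^t$ steer $(x,y)$ to the target, and fix $s\in\,]t,T[$. Write $\nu$ as a measurable function of the increments of $(W,\lambda)$ before and after $s$. These two families are independent. By Fubini's theorem, freezing the first family gives, almost surely, a control in $\mathcal U^s$ that steers $Z(s)$ to the target. Hence $Y(s)\ge u_*(s,X(s))$ a.s. Using rational $s$, right-continuity and lower semi-continuity, we get $Y\ge u_*(\cdot,X)$ on $[t,T[$.

Now let $v$ be $u_*$ or an element of $\mathbb U^+$. For each $(t_0,x_0)\in\mathbb D$, there are initial points $(t_n,x_n,y_n)\to(t_0,x_0,v(t_0,x_0))$ with $t_n<T$, and admissible controls, such that $Y\ge v(\cdot,X)$ on $[t_n,T[$ and $Y(T)\ge g(X(T))$.

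**Step 2 (An exponential transform).** Let $\varphi$ touch $v$ from below at $(t_0,x_0)$. Assume that either $t_0<T$, or $t_0=T$ and $\varphi(T,x_0)<g_*(x_0)$. We show that $-\partial_t\varphi+\overline H\varphi\ge0$ at this point.

Suppose not, and put $\phi:=\varphi-\iota(|t-t_0|^2+|x-x_0|^4)$. There are $\iota,\varepsilon,\eta>0$ and a relatively open ball $B$ around $(t_0,x_0)$ such that

$$-\partial_t\phi+F^a-\varepsilon^{-1}|N^a|^2\le-\eta\tag{A.1}$$

whenever $(t,x)\in B$, $|y-\phi(t,x)|\le\varepsilon$ and $\Delta^a\ge-\varepsilon$. All terms are evaluated with $\phi$. If $t_0<T$, choose $\overline B\subset\mathbb D_i$. Otherwise choose $B$ so that $g_*>\phi(T,\cdot)$ on the terminal part of $\overline B$.

Use the controls of Step 1 for large $n$. Let $\Gamma:=Y-\phi(\cdot,X)\ge0$. Let $\theta$ be the first time at which $(s,X(s))\notin B$, $\Gamma(s)\ge\varepsilon$ or $s=T$. In all three cases $\Gamma(\theta)\ge c$, for some $c>0$ independent of $n$.

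Up to time $\theta$, no jump of $\Gamma$ is smaller than $-\varepsilon$. By the compensation formula, $\Delta^{\nu(s)}\ge-\varepsilon$ for a.e. $(s,\omega)$ with $s\le\theta$. Thus (A.1) applies.

Let $f(\gamma):=(1-e^{-k\gamma})/k$, where $k\ge\max\{2/\varepsilon,m(E)/\eta\}$. For every real $J$, we have $f(\gamma+J)-f(\gamma)\le e^{-k\gamma}/k$. By Itô's formula, the drift of $f(\Gamma)$ before $\theta$ is at most

$$e^{-k\Gamma}\Big(-\partial_t\phi+F^{\nu}-\frac k2|N^\nu|^2+\frac{m(E)}k\Big)\le0.$$

The bounded process $f(\Gamma(\cdot\wedge\theta))$ is therefore a super-martingale. This gives $0<f(c)\le f(y_n-\phi(t_n,x_n))\to0$, a contradiction.

Theorem 3.1(ii) follows. For Theorem 4.1(ii), apply the inequality to $\varphi-l(T-t)$ and let $l\to\infty$. ∎

## Appendix B

*Proof of Proposition 3.1.* Write $\mathbb S:=\mathbb D_i\times\mathbb R$, $\xi=(t,z)=(t,x,y)$ and $\xi(s):=(s,Z(s))$. Define

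$$\Gamma(\xi):=y-w(t,x),\qquad O:=\{\xi\in\mathbb S:\Gamma(\xi)>0\},\qquad S^{a,e}\xi:=(t,z+j(t,z,a,e)),$$

$$\mathcal L^a\psi:=\partial_t\psi+\mu^\top D_z\psi+\tfrac12\mathrm{Tr}[\sigma\sigma^\top D_z^2\psi],\qquad\mathcal I^af(\xi):=\int_E\big(f(S^{a,e}\xi)-f(\xi)\big)\,m(de).$$

Then $\operatorname{ess\,inf}_e\Gamma(S^{a,e}\xi)=\Gamma(\xi)+\Delta^a(t,x,y,w)$. We call $a\in U^R$ *safe at* $\xi$ if this quantity is positive. Since $w$ is continuous on $\mathbb D_i$, we have the following fact.

**(E)** The maps $\xi\mapsto\Gamma(S^{a,e}\xi)$ are equicontinuous on compact subsets of $\mathbb S$. Here $a$ ranges over $U^R$, and $e$ over the complement of a null set depending on $a$.

**Step 1 (A Lyapunov function).** Put $M:=K^2+K+Km(E)+2$. For $\rho>0$, let

$$\Phi:=\min\{1,\ \rho e^{M(T-t)}/\Gamma\}\ \text{ on }O,\qquad\Phi:=1\ \text{ on }\mathbb S\setminus O.$$

This function is continuous and strictly positive. Let $\xi_0=(t_0,x_0,y_0)\in G$ satisfy $\Phi(\xi_0)<1$. Let $\psi$ be a $C^2$ function such that $\Phi-\psi$ has a local minimum at $\xi_0$. We claim that some $a\in U^R$ satisfies

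$$\operatorname*{ess\,inf}_e\Gamma(S^{a,e}\xi_0)\ge\Gamma(\xi_0)/K,\qquad\mathcal L^a\psi(\xi_0)+\mathcal I^a\Phi(\xi_0)\le-\Phi(\xi_0).\tag{B.1}$$

We may assume that $\psi(\xi_0)=\Phi(\xi_0)$. Put $\gamma:=\Gamma(\xi_0)$ and $\chi:=y-\rho e^{M(T-t)}/\psi$. Near $\xi_0$ we have $\chi(t,x,y)\le w(t,x)$, with equality at $\xi_0$. Hence $\partial_y\chi=0$ and $\partial_{yy}\chi\le0$ at $\xi_0$.

Choose $\varepsilon>0$ such that $\varepsilon|\sigma_Y(\xi_0,a)|^2\le\gamma$ for all $a\in U^R$. Define

$$\tilde\chi:=\chi-\varepsilon(y-y_0)^2,\qquad\zeta:=-\frac{D_x\partial_y\tilde\chi(\xi_0)}{\partial_{yy}\tilde\chi(\xi_0)},\qquad\varphi(t,x):=\tilde\chi\big(t,x,y_0+\zeta^\top(x-x_0)\big).$$

Then $w-\varphi$ has a local minimum at $(t_0,x_0)$, where $\partial_t\varphi=\partial_t\chi$ and $D\varphi=D_x\chi$. For $v=(v_x,v_y)$ with $v_x$ fixed, the quadratic form $v^\top D_z^2\tilde\chi(\xi_0)v$ is largest at $v_y=\zeta^\top v_x$. Therefore

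$$v^\top D_z^2\chi(\xi_0)v\le v_x^\top D^2\varphi(t_0,x_0)v_x+2\varepsilon v_y^2.$$

Take the control $a$ given by (3.1) for $\varphi$. It satisfies the first part of (B.1). Applying the last inequality to the columns of $\sigma$, we get at $\xi_0$

$$\mathcal L^a(y-\chi)\ge F^a-\partial_t\varphi-\varepsilon|\sigma_Y|^2\ge-(K+1)\gamma,\qquad\sigma^\top D_z(y-\chi)=N^a.$$

Since $\psi=\rho e^{M(T-t)}/(y-\chi)$, it follows that at $\xi_0$

$$\mathcal L^a\psi=\Phi\Big(-M-\frac{\mathcal L^a(y-\chi)}{\gamma}+\frac{|N^a|^2}{\gamma^2}\Big)\le(-M+K+1+K^2)\,\Phi.$$

Also $\Phi(S^{a,e}\xi_0)\le K\Phi(\xi_0)$ for a.e. $e$, so $\mathcal I^a\Phi(\xi_0)\le Km(E)\Phi(\xi_0)$. This proves (B.1).

**Step 2 (An auxiliary Perron envelope).** Fix a compact set $C\subset G$. Let $\mathcal S_C$ be the set of continuous functions $\Psi:\mathbb S\to[0,1]$ with the following property. For every $(t,z,\nu,\tau)$, there are a $U^R$-valued continuation and a stopping time $\vartheta\ge\tau$ such that, a.s. on $\{\xi(\tau)\in O\}$,

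$$\xi(s)\in O\ \text{ for all }s\in[\tau,\vartheta],\qquad\mathbb P\big(\xi(\vartheta)\in C\mid\mathcal F^t_\tau\big)\le\Psi(\xi(\tau)).\tag{B.2}$$

In words, the controller must stay in $O$, and $\Psi$ bounds the probability of having to stop inside $C$.

Taking $\vartheta=\tau$ shows that $\mathcal S_C$ contains every continuous $\Psi$ with $\mathbf 1_C\le\Psi\le1$. As in Lemma 3.1, the class is closed under minima, and there is a sequence $\Psi_n\in\mathcal S_C$ decreasing to $\Psi^+:=\inf\mathcal S_C$. The function $\Psi^+$ is USC, and $0\le\Psi^+\le\mathbf 1_C$.

**Step 3 (A sub-solution inequality for safe controls).** Let $\xi_0\in O$ with $\Psi^+(\xi_0)>0$. Let $\psi$ be a $C^2$ function such that $\Psi^+-\psi$ has a local maximum at $\xi_0$. We claim that

$$\mathcal L^a\psi(\xi_0)+\mathcal I^a\Psi^+(\xi_0)\ge0\quad\text{for every }a\text{ that is safe at }\xi_0.\tag{B.3}$$

We may assume that the maximum is strict and equal to zero. Suppose that (B.3) fails for a safe $a$. By monotone convergence, continuity and (E), there are $n_0$, $\eta>0$ and a relatively open ball $B$ around $\xi_0$ with the following properties. Its closure is a compact subset of $O$, the control $a$ is safe on $\overline B$, $\psi>0$ on $\overline B$, and $\Psi^+<\psi$ on $\partial B$. Moreover,

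$$\mathcal L^a\psi(\xi)+\int_E\big(\Psi_n(S^{a,e}\xi)-\psi(\xi)\big)\,m(de)\le-\eta\qquad\text{for }\xi\in\overline B,\ n\ge n_0.\tag{B.4}$$

By compactness, choose $n\ge n_0$ and $\kappa>0$ such that $\kappa m(E)\le\eta$, the function $\bar\psi:=\psi-\kappa$ is positive on $\overline B$, and $\Psi_n<\bar\psi$ on $\partial B$. Let $\Psi:=\Psi_n\wedge\bar\psi$ on $B$, and $\Psi:=\Psi_n$ elsewhere. This function is continuous, and $\Psi(\xi_0)<\Psi^+(\xi_0)$. We reach a contradiction by showing that $\Psi\in\mathcal S_C$.

Let $\Omega_0:=\{\xi(\tau)\in B,\ \bar\psi(\xi(\tau))<\Psi_n(\xi(\tau))\}$. Off $\Omega_0$, put $\tau':=\tau$. On $\Omega_0$, use the constant control $a$ until the first time $\tau'>\tau$ at which $\xi$ leaves $B$ or $\lambda$ has an atom. By safety and (E), the path remains in $O$ up to and including $\tau'$.

On $\Omega_0$ we have

$$\Psi_n(\xi(\tau'))\le\bar\psi(\xi(\tau'-))+\int_{]\tau,\tau']}\int_E\big(\Psi_n(S^{a,e}\xi(s-))-\bar\psi(\xi(s-))\big)\,\lambda(ds,de).$$

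Indeed, this is an equality if $\lambda$ has an atom at $\tau'$, and otherwise $\xi(\tau')\in\partial B$. Apply Itô's formula to the first term on the right, and compensate the second. All integrands are bounded, so (B.4) and $\kappa m(E)\le\eta$ give

$$\mathbb E\big[\Psi_n(\xi(\tau'))\mid\mathcal F^t_\tau\big]\le\bar\psi(\xi(\tau))=\Psi(\xi(\tau))\quad\text{on }\Omega_0.$$

From $\tau'$, use the continuation and stopping time supplied by $\Psi_n$. The tower property gives (B.2) for $\Psi$. This proves (B.3).

**Step 4 ($\Psi^+$ vanishes on $O$).** It suffices to show that $\Psi^+\le\Phi$ for every $\rho>0$. Suppose that $\ell:=\sup_{\mathbb S}(\Psi^+-\Phi)>0$. Since $\Psi^+\le\mathbf 1_C$, for large $k$ the function

$$\Psi^+(\xi)-\Phi(\xi')-\tfrac k2|\xi-\xi'|^2$$

attains its maximum over $\mathbb S^2$ at a pair $(\xi_k,\xi_k')$ with $\xi_k\in C$ and $k|\xi_k-\xi_k'|^2\le2$. We have

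$$\ell+\tfrac k2|\xi_k-\xi_k'|^2\le\Psi^+(\xi_k)-\Phi(\xi_k')\le\ell+\Phi(\xi_k)-\Phi(\xi_k').\tag{B.5}$$

Hence $k|\xi_k-\xi_k'|^2\to0$. Along a subsequence, both points converge to some $\bar\xi\in C$ with $\Phi(\bar\xi)\le1-\ell$. In particular, $\bar\xi\in O\cap G$.

We apply the Crandall-Ishii lemma [18, Theorem 3.2] on the locally compact set $\mathbb S$, treating time as a space variable. With $P:=k(\xi_k-\xi_k')$, it gives symmetric matrices $A,A'$ such that $(P,A)\in\bar J^{2,+}_{\mathbb S}\Psi^+(\xi_k)$, $(P,A')\in\bar J^{2,-}_{\mathbb S}\Phi(\xi_k')$ and

$$v^\top Av-v'^\top A'v'\le3k|v-v'|^2\quad\text{for all }v,v'.\tag{B.6}$$

By the definition of the closed jets, there are points $\xi^n\to\xi_k$, $\xi'^n\to\xi_k'$ and $C^2$ functions $\psi_n,\psi_n'$ with the following properties:

- $\Psi^+-\psi_n$ has a local maximum at $\xi^n$, and $\Psi^+(\xi^n)\to\Psi^+(\xi_k)$;
- $\Phi-\psi_n'$ has a local minimum at $\xi'^n$;
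- the first two derivatives of $\psi_n$ at $\xi^n$ converge to $(P,A)$, and those of $\psi_n'$ at $\xi'^n$ converge to $(P,A')$.

Take $k$ large and then $n$ large. Step 1 gives $a_n\in U^R$ satisfying (B.1) at $\xi'^n$, so

$$\operatorname*{ess\,inf}_e\Gamma(S^{a_n,e}\xi'^n)\ge\Gamma(\bar\xi)/(2K).$$

By (E), the control $a_n$ is safe at $\xi^n$. Also $\Psi^+(\xi^n)>0$, by (B.5). Combining (B.1) and (B.3), we obtain

$$\Phi(\xi'^n)\le\big[\mathcal L^{a_n}\psi_n(\xi^n)-\mathcal L^{a_n}\psi_n'(\xi'^n)\big]+\big[\mathcal I^{a_n}\Psi^+(\xi^n)-\mathcal I^{a_n}\Phi(\xi'^n)\big].$$

Near $\bar\xi$, the coefficients are bounded and Lipschitz, uniformly over $U^R$. By (B.6), the upper limit of the first bracket as $n\to\infty$ is at most $C_1k|\xi_k-\xi_k'|^2$, with $C_1$ independent of $k$.

For the second bracket, note that all the points $S^{a_n,e}\xi^n$ and $S^{a_n,e}\xi'^n$ lie in a fixed compact subset of $\mathbb S$. Since $\Psi^+\le\Phi+\ell$, there is a modulus $\omega$, independent of $k$ and $n$, such that

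$$\Psi^+(S^{a_n,e}\xi^n)-\Phi(S^{a_n,e}\xi'^n)\le\ell+\omega(|\xi^n-\xi'^n|)\quad\text{for a.e. }e.$$

By (B.5), the limit of $\Psi^+(\xi^n)-\Phi(\xi'^n)$ is at least $\ell$. Therefore

$$\Phi(\xi_k')\le C_1k|\xi_k-\xi_k'|^2+m(E)\,\omega(|\xi_k-\xi_k'|).$$

Letting $k\to\infty$ gives $\Phi(\bar\xi)\le0$, which is impossible.

**Step 5 (Construction of the control).** The assertion is trivial on $\{\tau=T\}$, so we work on $\{\xi(\tau)\in O\}$. Choose increasing compact sets $C_k\subset G$ whose relative interiors cover $G$. Let $(\Psi_n^k)_n$ be the sequence of Step 2 for $C_k$. By Step 4, it decreases to zero on $O$.

Put $\vartheta_0:=\tau$. Given the control up to $\vartheta_{k-1}$, let $n$ be the first index with $\Psi_n^k(\xi(\vartheta_{k-1}))\le2^{-k}$. This index is $\mathcal F^t_{\vartheta_{k-1}}$-measurable. Paste the corresponding continuations and stopping times. We obtain $\vartheta_k\ge\vartheta_{k-1}$ such that the path stays in $O$ on $[\vartheta_{k-1},\vartheta_k]$ and

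$$\mathbb P\big(\xi(\tau)\in O,\ \xi(\vartheta_k)\in C_k\big)\le2^{-k}.$$

Concatenate these controls, and use a fixed element of $U^R$ after $\vartheta_\infty:=\lim_k\vartheta_k$. The resulting continuation is predictable and $U^R$-valued, hence admissible. By the Borel-Cantelli lemma, $\xi(\vartheta_k)\notin C_k$ for all large $k$, almost surely.

If $\theta\le\vartheta_k$ for some $k$, then $Y>w(\cdot,X)$ on $[\tau,\theta]$. Otherwise $\xi(\vartheta_k)\in G\setminus C_k$ for all large $k$. The sequence $(\vartheta_k)$ is then not eventually constant, so $\vartheta_k<\vartheta_\infty$ for all $k$. The process $Z$ jumps only at atoms of $\lambda$, so it is quasi-left-continuous. Hence $\xi(\vartheta_k)\to\xi(\vartheta_\infty)$ a.s. on this event.

This limit cannot belong to $G$, so $\theta=\vartheta_\infty$. We have $Y>w(\cdot,X)$ on $[\tau,\theta[$. The lower semi-continuity of $w$ gives $Y(\theta)\ge w(\theta,X(\theta))$. ∎
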